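# Which correlations can strongly recurrent neuronal networks generate?

Claude

*Autonomous unpublished manuscript*

## Abstract

The balance of strong excitation and inhibition suppresses correlations between neurons. Darshan, van Vreeswijk and Hansel found that an effective feedforward structure amplifies them. In their theory, however, correlations reach order one only if the number of inputs, $K$, is matched to the population size, $N$. We determine, up to closure, which order-one correlation functions their model of binary neurons on a ring can generate without such tuning. If balance survives small changes of the parameters, the correlations must average to zero around the ring. We prove that balance imposes no other constraint. Take any correlation function that obeys this sum rule and that a stationary, statistically homogeneous drive could impose on unconnected neurons. A balanced network with constant uniform input and sufficiently many populations generates it, to any accuracy and over any finite range of lags. The same architecture works whenever $K\to\infty$ with $K/N$ below a constant, and it has no effective feedforward structure. The result holds for an open set of balanced initial states and an open set of parameters, with the vanishing Fourier coefficients of the connectivity kept at zero. The proofs concern the microscopic random network, and the limit of large size is taken before the long-time average.

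## I. Introduction

Pairwise correlations are the most accessible measure of collective activity in a neuronal circuit. In cortex, reported correlation coefficients range from nearly zero [1] to a few tenths [2]. They depend on the distance between the neurons and can change sign with it [3].

Cortical neurons also fire irregularly. The standard explanation is the balanced state of van Vreeswijk and Sompolinsky [4]. Each neuron receives of order $K$ connections of strength $1/\sqrt K$. Its excitatory and inhibitory inputs, each of order $\sqrt K$, cancel dynamically. A central virtue of this explanation is that it needs no fine tuning.

Balance works against correlations. In unstructured networks their average is $O(1/N)$, even for dense connectivity [5,6]. Darshan, van Vreeswijk and Hansel [7] asked how much stronger spatial structure can make them. They obtained a necessary condition on the spatial Fourier modes of the connectivity and the correlations, the *balanced correlation equation*

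$$J^{(n)}C^{(n)}[J^{(n)}]^\dagger=O(1/K).\tag{1}$$

They also developed a linear theory around the homogeneous state. It gives correlations of order $K^{P-1}/N$, where $P$ is the length of an effective feedforward chain, read off from a Jordan form. These correlations are of order one only for $K\sim N^{1/(P-1)}$. The linearization fails there, and balance is expected to be lost for larger $K$.

This leaves the underlying question open. Can a fixed architecture of this kind generate correlations that remain finite as $N$ and $K$ grow, while staying balanced and without tuning? If so, which correlations?

Here we answer both questions for the model of Ref. [7]. Robust balance forces the $n=0$ case of Eq. (1) to become a sum rule, $C^{(0)}=0$. Subject to this rule, and with enough populations, balanced networks can approximate every correlation function that an external drive could produce. Robustness refers to perturbations that keep the vanishing Fourier coefficients of the connectivity at zero. The network is started near a suitable balanced attractor, and $N,K\to\infty$ before the averaging time does.

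The mechanism uses the variance of the inputs. Balance cancels the mean of a spatially modulated input, but the variances of its excitatory and inhibitory parts add. A pattern can therefore circulate through the network without appearing in the balance equations.

Sections II and III define the model and its limiting dynamics. Section IV analyzes a three-population module. Section V states the two correlation theorems, and Section VI applies them. A discussion follows, and the remaining proofs are in the Appendices.

## II. The network model

### A. Architecture

There are $D$ populations, each with $N$ neurons evenly spaced on the ring $S^1$. Neuron $j$ of population $\beta$ projects to neuron $i$ of population $\alpha$, written $\Lambda_{ij}=1$, with probability

$$P_{ij}=\frac KN f_{\alpha\beta}(\theta_i-\theta_j),\qquad f_{\alpha\beta}(\theta)=1+2\sum_{n=1}^{n_0}f^{(n)}_{\alpha\beta}\cos n\theta>0 .$$

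The $\Lambda_{ij}$ are independent and fixed in time. A connection has strength $J_{\alpha\beta}/\sqrt K$, where $J_{\alpha\beta}\ge0$ if $\beta$ is excitatory and $J_{\alpha\beta}\le 0$ if it is inhibitory. We set $f_{\alpha\beta}=1$ when $J_{\alpha\beta}=0$. Population $\alpha$ has a threshold $T_\alpha$ and a constant uniform input $\sqrt K I_\alpha$.

An *architecture* is a list $(J,f,I,T)$. It does not depend on $N$ or $K$. A *perturbation* changes, independently, all the $J_{\alpha\beta}$, $I_\alpha$, $T_\alpha$ and all the nonzero $f^{(n)}_{\alpha\beta}$ with $n\ge1$. Neighborhoods of architectures are understood in this sense.

Throughout, $N\to\infty$ means that $N,K\to\infty$ and $K/N\to p\ge0$, with $p\max f<1$.

### B. Single neuron dynamics

Neuron $i$ has a state $S_i\in\{0,1\}$. Its net input, measured from threshold, is

$$h_i=\frac1{\sqrt K}\sum_\beta J_{\alpha\beta}\sum_{j\in\beta}\Lambda_{ij}S_j+\sqrt KI_\alpha-T_\alpha .$$

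At the times of its own Poisson process of rate one, $S_i$ is set to $\Theta(h_i)$, where $\Theta$ is the Heaviside function. Initial states are deterministic, so they do not depend on $\Lambda$.

## III. Activity profiles and correlations for $N,K\to\infty$

### A. Balanced activity

For a function on the ring write $g^{(n)}=\int g(\theta)e^{-in\theta}d\theta/2\pi$. The modes of the activity are

$$m^{(n)}_\alpha=\frac1N\sum_{i\in\alpha}S_ie^{-in\theta_i}.$$

Let $\mathcal V$ be the space of $D$-tuples of real trigonometric polynomials of degree at most $2n_0$, and let $\Pi$ be the projection on it. The modes with $|n|\le2n_0$ define an element $m\in\mathcal V$. Put $J^{(n)}_{\alpha\beta}=J_{\alpha\beta}f^{(n)}_{\alpha\beta}$ and define $\mathcal J$ by $(\mathcal Jg)^{(n)}=J^{(n)}g^{(n)}$.

For a fixed configuration, the mean and variance of $h_i$ over $\Lambda$ are the values at $\theta_i$ of

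$$u=\sqrt K(\mathcal Jm+I)-T,\qquad \sigma^2_\alpha=\sum_\beta J_{\alpha\beta}^2\,[f_{\alpha\beta}(1-pf_{\alpha\beta})]*m_\beta .\tag{2}$$

Here $*$ is convolution with respect to $d\theta/2\pi$, and $p$ stands for $K/N$ at finite size.

We call the activity *balanced* if, for every $L$, $\sup_{t\le L}\|u(t)\|_\infty$ is bounded in probability as $N\to\infty$. An architecture is *robustly balanced* if every architecture in some neighborhood of it has balanced activity for some sequence of sizes and initial states.

Suppose that $J$ is invertible. Then $\mathcal U=\mathcal J\mathcal V$ contains the constants, so $u\in\mathcal U$ for every configuration. A *macrostate* is a pair $(m,u)\in\mathcal V\times\mathcal U$ such that $m=\Pi g$ for a smooth $g$ with values in $(0,1)^D$, and

$$\mathcal Jm+I=0.\tag{3}$$

Every macrostate is a limit of configurations. Indeed, choose $y\in\mathcal V$ with $\mathcal Jy=u+T$. Round the values of $g+y/\sqrt K$ to zeros and ones so that partial sums around the ring change by at most one. The resulting error in $u$ is $O(\sqrt K/N)$.

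### B. Pairwise correlations

Let $\langle\cdot\rangle$ be the average over $t\in[0,L]$. For a lag $s\ge0$, the modes of the cross-correlations are

$$C^{(n)}_{\alpha\beta}(s)=\frac1{N^2}\sum_{i\in\alpha,\ j\in\beta,\ i\ne j}\big[\langle S_i(t)S_j(t+s)\rangle-\langle S_i\rangle\langle S_j\rangle\big]e^{-in(\theta_j-\theta_i)} .$$

The correlations of the quenched disorder, $\Gamma^{(n)}_{\alpha\beta}$, are defined by replacing the bracket with $(\langle S_i\rangle-\langle m^{(0)}_\alpha\rangle)(\langle S_j\rangle-\langle m^{(0)}_\beta\rangle)$. Up to $O(1/N)$,

$$C^{(n)}_{\alpha\beta}(s)=\big\langle\overline{m^{(n)}_\alpha(t)}\,m^{(n)}_\beta(t+s)\big\rangle-\overline{\langle m^{(n)}_\alpha\rangle}\,\langle m^{(n)}_\beta\rangle .\tag{4}$$

To the same accuracy, $\Gamma^{(0)}=0$, and $\Gamma^{(n)}_{\alpha\beta}$ is the last product in Eq. (4) when $n\neq0$.

We say that the *correlations converge* if each of these quantities has a deterministic limit in the following sense: the probability of deviating from it by any fixed amount satisfies $\lim_{L\to\infty}\limsup_{N\to\infty}\Pr=0$. We use the same symbols for the limits and write $C(\Delta,s)=\sum_nC^{(n)}(s)e^{in\Delta}$.

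### C. The limiting dynamics

Let $\Phi$ be the standard normal distribution function. A configuration is *$Q$-regular* if $\|u\|_\infty\le Q$ and $\sigma\ge1/Q$ everywhere. Let $t_Q$ be the first time at which this fails. In Appendix A we prove that the inputs are locally Gaussian, with no assumption of weak correlations.

*Proposition 1.* For any architecture and initial states, and for fixed $L,Q,\alpha,n$ and $h\in\mathbb R$,

$$\sup_{t<\min(L,t_Q)}\left|\frac1N\sum_{i\in\alpha}\Theta(h_i(t)-h)e^{-in\theta_i}-\Big[\Phi\Big(\frac{u_\alpha(t)-h}{\sigma_\alpha(t)}\Big)\Big]^{(n)}\right|\to0$$

in probability.

For invertible $J$, this leads to the mean-field equations

$$\dot m=-m+\Pi X,\qquad X=\Phi(u/\sigma),\qquad \mathcal JX+I=0,\qquad u\in\mathcal U,\tag{5}$$

where $\sigma$ depends on $m$ through Eq. (2). The field $X$ is the probability that an update makes a neuron active.

Consider a point $(m,u)$ with $\sigma>0$ that satisfies the last three conditions in Eq. (5). We call it *stable* if the map

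$$v\mapsto\mathcal J(gv),\qquad g=\Phi'(u/\sigma)/\sigma,\tag{6}$$

is Hurwitz on $\mathcal U$, meaning that all its eigenvalues have negative real part. Near a stable point, the implicit function theorem gives a smooth solution $u=U(m)$. Equation (5) then becomes a differential equation on an open subset of $\mathcal V$, which we call the *slow dynamics*. Along it, $\mathcal Jm+I$ decays as $e^{-t}$.

*Proposition 2.* Let $J$ be invertible and let $\mathcal K$ be a compact set of stable points. There are $r_0>0$ and $Q$ with the following property. Let $(m_*,u_*)$ be a continuous solution of Eq. (5) that stays in $\mathcal K$, with field $X_*$. Suppose that $m(0)\to m_*(0)$ and $\limsup\|u(0)-u_*(0)\|_\infty<r_0$. Then, for every $L$ and $n$, $\Pr(t_Q>L)\to1$ and

$$m^{(n)}(t)=e^{-t}m^{(n)}(0)+\int_0^te^{t'-t}X_*^{(n)}(t')\,dt'+o(1)\tag{7}$$

in probability, uniformly on $[0,L]$.

The proof is in Appendix B.

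## IV. Networks of three-population modules

In this section we solve Eq. (5) with $p=0$, on the subspace (3), for a family of architectures. Stability in the sense of Eq. (6), and robustness, are proved in Appendix D. We repeatedly use the following fact.

*Lemma 1.* Let $V$ be a finite-dimensional space of trigonometric polynomials, with orthogonal projection $\Pi_V$, and let $\sigma>0$ be continuous. The map $u\mapsto\Pi_V\Phi(u/\sigma)$ is a diffeomorphism of $V$ onto an open set. This set contains $\Pi_VX$ for every continuous $X$ with values in $(0,1)$.

*Proof.* Put $\hat\Phi(y)=\int_{-\infty}^y\Phi$. The map is the gradient of $\int\sigma\hat\Phi(u/\sigma)\,d\theta/2\pi$, whose Hessian is positive definite. Since $\hat\Phi(y)\ge\max(y,0)$, subtracting $\int Xu\,d\theta/2\pi$ leaves a coercive function. Its minimizer is mapped to $\Pi_VX$. ∎

### A. A loop through the input variance

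Fix an irrational $\mu\in(0,1/3)$ and put $c=\Phi^{-1}(\mu)<0$. Module $k$, for $k=1,\dots,k_0$, has an inhibitory population $A_k$, an excitatory population $B_k$ and an inhibitory *relay* $R_k$. We allow additional relays $R_j$, with $k_0<j\le q$. The connections are as follows.

| Projection | $J$ | Coefficients $f^{(n)}$, $n\ge1$ (all others vanish) |
|---|---|---|
| $A_k\to A_k$ | $-1$ | $f^{(1)}=\lambda^2\gamma,\quad f^{(2)}=f^{(3)}=\kappa$ |
| $B_k\to A_k$ | $+1$ | $f^{(2)}=f^{(3)}=\kappa$ |
| $A_k\to B_k$ and $R_k\to A_k$ | $-1$ | $f^{(2)}=f^{(3)}=\kappa$ |
| $A_k\to R_j$, all $j$ | $-\lambda$ | $f^{(1)}=\lambda w_{jk}$ |
| $R_j\to R_j$ | $-\sqrt{1-k_0\lambda^2}$ | none |

The weights $w_{jk}$ are real, and $\kappa,\lambda>0$ are small. We set

$$\gamma=\frac{|c|\,\kappa^2}{G\sqrt\mu\,(3\mu)^{3/2}},$$

with $G>0$ chosen below. The matrix $J$ is invertible, because its rows $B$, $R$ and $A$ determine in turn the rates of $A$, $R$ and $B$. We choose $I$ so that all mean rates equal $\mu$. The thresholds are arbitrary.

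Equation (3) now reads

$$m^{(0)}=\mu,\qquad m^{(n)}_{A_k}=0\ \ (n=1,2,3),\qquad m^{(n)}_{B_k}=m^{(n)}_{R_k}\ \ (n=2,3).\tag{8}$$

By Eq. (5), $X$ obeys the same conditions. The modes $x_{k,n}=m^{(n)}_{R_k}$, $n=2,3$, are left free.

In $\mathcal U$, the constants are arbitrary, as are modes 2 and 3 of $A_k$ and $B_k$. The only other nonzero modes are

$$u^{(1)}_{A_k}=\gamma\sqrt\mu\,z_k,\qquad u^{(1)}_{R_j}=\sqrt\mu\sum_kw_{jk}z_k,\qquad z\in\mathbb C^{k_0}.\tag{9}$$

The modulations of $R_k$ and $B_k$ cancel in the mean input to $A_k$, but they add in its variance:

$$\sigma^2_{A_k}=3\mu+4\kappa\,\mathrm{Re}\big(x_{k,2}e^{2i\theta}+x_{k,3}e^{3i\theta}\big),\qquad\sigma^2_{B_k}=\sigma^2_{R_j}=\mu .$$

We solve for $u$ one population at a time.

**Population $A_k$.** Let $\Pi_3$ project on degree at most three, and write $\sigma=\sigma_{A_k}$. By Lemma 1, the condition $\Pi_3\Phi(u_{A_k}/\sigma)=\mu$ determines $u_{A_k}$. The solution is smooth in $(\kappa,x)$, including at $\kappa=0$. Since $(1-\Pi_3)\sigma=O(\kappa^2)$,

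$$\frac{c\,\Pi_3\sigma}{\sigma}=c-\frac{c\,(1-\Pi_3)\sigma}{\sqrt{3\mu}}+O(\kappa^3).$$

Thus $c\,\Pi_3\sigma$ satisfies the condition up to $O(\kappa^3)$, and $u_{A_k}=c\,\Pi_3\sigma+O(\kappa^3)$. Expanding the square root gives

$$\sigma^{(1)}=-\kappa^2(3\mu)^{-3/2}x_{k,3}\bar x_{k,2}+O(\kappa^3).$$

Therefore

$$z_k=G\,x_{k,3}\bar x_{k,2}+O(\kappa),\tag{10}$$

and $z_k$ extends smoothly to $\kappa=0$.

**The relays.** For $z\in\mathbb C$, let $H_n(z)$ be the $n$th mode of $\Phi\big(b+2\,\mathrm{Re}(ze^{i\theta})\big)$, where $b$ is the unique constant that makes the mean equal to $\mu$. By Eq. (9),

$$X^{(n)}_{R_j}=H_n\Big(\sum_kw_{jk}z_k\Big).\tag{11}$$

The function $H_n$ is real analytic, and $H_n(re^{i\psi})=e^{in\psi}H_n(r)$ with $H_n(r)$ real. As $r\to\infty$ the profile tends to the indicator of the arc $|\theta|<\pi\mu$, so

$$H_n(r)\to\frac{\sin n\pi\mu}{n\pi}\neq0\qquad(n\ge1).\tag{12}$$

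**Population $B_k$.** Its input is given by Lemma 1, with $V$ spanned by modes $0,2,3$ and $X=X_{R_k}$.

The free modes therefore obey the closed system

$$\dot x_{k,n}=-x_{k,n}+H_n\Big(\sum_lw_{kl}z_l\Big),\qquad n=2,3 .\tag{13}$$

None of these solutions depends on $\lambda$. In the next two subsections we study Eq. (13) at $\kappa=0$.

### B. One module: a bump

Take $k_0=1$ and $w_{11}=1$. By Eq. (12), $H_2(r)$ and $H_3(r)$ are positive for large $r$, and $H_2H_3/r\to0$. We can therefore fix an $r$ at which both are positive and $H_2H_3/r$ has a negative derivative. With $e_n=rH_n'(r)/H_n(r)$, this means $e_2+e_3<1$.

Set $G=r/[H_2(r)H_3(r)]$. Then $x_n=H_n(r)e^{in\psi}$ is an equilibrium for every $\psi$. Multiplying $x_n$ by $e^{\rho_n+i\phi_n}$ and linearizing gives

$$\dot\rho_n=-\rho_n+e_n(\rho_2+\rho_3),\qquad\dot\phi_n=-\phi_n+n(\phi_3-\phi_2).\tag{14}$$

The eigenvalues are $-1$, $-1$, $e_2+e_3-1$ and $0$. The circle of equilibria is thus normally attracting. The projection on its neutral direction is $\delta\psi=\phi_3-\phi_2$.

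### C. Three modules: a traveling wave

Take three such modules, with $w_{kk}=1$ and $w_{k,k+1}=-\eta$, indices modulo 3, and all other weights zero. At $\eta=0$ there is a normally attracting three-torus of equilibria.

By Fenichel's theorem [8], for small $\eta$ this torus continues to a locally unique, normally attracting invariant torus. The dependence on $\eta$ is smooth to any fixed order. To first order, the flow on the torus is the projection of the perturbation on the neutral directions. By uniqueness, the torus is invariant under a common rotation of the modules.

The coupling changes the argument of the input to $R_k$ by $-\eta\sin(\psi_{k+1}-\psi_k)$, to first order. It adds $n$ times this amount to $\dot\phi_n$ in Eq. (14). With $\psi_k=\arg z_k$, we obtain

$$\dot\psi_k=-\eta\sin(\psi_{k+1}-\psi_k)+O(\eta^2).$$

At leading order, $\psi_{k+1}-\psi_k=-2\pi/3$ is an equilibrium of the phase differences. Its eigenvalues are $\frac\eta2(e^{\pm2\pi i/3}-1)$, so it persists and is stable for small $\eta>0$.

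The result is a traveling wave, linearly stable modulo rotation, on which $z_1/z_2$ is not real. Its speed, $\sqrt3\,\eta/2+O(\eta^2)$, is continuous in $\eta$. Hence every speed in some interval $(0,\omega_*)$ is attained. We call this network a *clock*.

## V. Correlation theorems

Consider $d$ populations of unconnected neurons. Suppose that an external drive makes a neuron updated at $(\theta,t)$ active with probability $X_\alpha(\theta,t)$. Let $X$ be any jointly measurable random field with values in $[0,1]^d$ whose law is invariant under rotations and time shifts. The local activity and the correlation function are then

$$M(\theta,t)=\int_0^\infty e^{-t'}X(\theta,t-t')\,dt',\qquad C^X_{\alpha\beta}(\Delta,s)=\mathrm{Cov}\big[M_\alpha(0,0),M_\beta(\Delta,s)\big].$$

We call $X$ and $C^X$ *admissible* if the means $\mu_\alpha=\mathbb EX_\alpha$ lie in $(0,1)$ and

$$\int C^X(\Delta,s)\,d\Delta=0\quad\text{for all }s.\tag{15}$$

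Equation (15) is equivalent to $X^{(0)}_\alpha(t)=\mu_\alpha$ for almost every $t$, almost surely. Closures below refer to pointwise convergence of the modes $C^{(n)}_{\alpha\beta}(s)$.

In Appendices C and D we prove the following.

*Correlation Theorem 1 (necessity).* Consider a robustly balanced architecture, and balanced activity whose correlations converge. Then $C^{(0)}=0$. For any $d$ of the populations, $C+\Gamma$ lies in the closure of the admissible correlation functions.

*Correlation Theorem 2 (sufficiency).* Let $X$ be admissible and let $\epsilon>0$. There exist an architecture with $d$ excitatory output populations, a neighborhood of it, and $p_0>0$ with the following property. For each architecture in the neighborhood and each $p\in[0,p_0]$, there is a nonempty open set of macrostates such that, whenever $N,K\to\infty$, $K/N\to p$ and $(m(0),u(0))$ converges to a point of this set:

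(a) The activity is balanced. More precisely, there is a constant $Q$ with $\Pr(t_Q>L)\to1$ for every $L$. By Proposition 1, the net inputs are locally Gaussian, with bounded mean and a variance of order one.

(b) The mean rates of the outputs are within $\epsilon$ of the $\mu_\alpha$. Their correlations converge to continuous functions that satisfy

$$|C_{\alpha\beta}(\Delta,s)-C^X_{\alpha\beta}(\Delta,s)|<\epsilon,\qquad|\Gamma_{\alpha\beta}(\Delta)|<\epsilon$$

for all $\Delta$ and all $0\le s\le1/\epsilon$.

(c) The architecture also has a stable homogeneous state. There, every eigenvalue of every interaction matrix $g_\alpha J^{(n)}_{\alpha\beta}$ either has negative real part or is zero and semisimple. The network thus has no effective feedforward structure in the sense of Ref. [7].

*Corollary.* The limits $C+\Gamma$ generated by $d$ excitatory populations in balanced activity of robustly balanced networks have the same closure as the admissible correlation functions.

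The bound on $\Gamma$ in (b) shows that the correlations come from fluctuations in time, and not from a frozen profile of rates.

The network in Theorem 2 has three parts. Two clocks with different speeds label the points of space and time. Relays compute nonlinear functions of these labels. Balance itself then forces each output to follow a prescribed linear combination of the relays.

## VI. Applications of the correlation theorems

The statements in this section hold under the conditions on perturbations, initial states and limits given above.

### A. Cosine correlations with a short time scale

Let $X=\frac12+\frac12\cos(\theta-\chi(t))$, where $\chi$ is a stationary Brownian motion on the ring with $\mathbb E\cos(\chi(s)-\chi(0))=e^{-2s}$. Then

$$C^X(\Delta,s)=\tfrac1{24}\big(2e^{-s}-e^{-2s}\big)\cos\Delta .$$

This is the spatial profile of the two-population feedforward network of Ref. [7], whose amplitude is of order $K/N$. Theorem 2 produces it with a correlation coefficient close to $1/6$ between nearby neurons. The same architecture does so for $K\approx\log N$, for $K\approx\sqrt N$ and for $K\approx p_0N$.

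### B. The strongest correlations

Let $X$ be the indicator of a uniformly rotated half of the ring, constant in time. Then $C^X(\Delta,s)=\frac14-|\Delta|/2\pi$ for $|\Delta|\le\pi$. No two binary variables have a covariance larger than $1/4$. Hence the supremum of the temporal covariance $C_{\alpha\alpha}(0,0)$ over robustly balanced networks is exactly $1/4$. Nearby neurons can be arbitrarily close to perfectly correlated.

## VII. Discussion

### A. Main results

Up to approximation, the sum rule (15) is the only restriction that robust balance places on the order-one correlations of a set of populations embedded in a larger network. Equation (1) still holds in the other modes. It is satisfied there because further populations cancel the mean input that the correlated ones produce.

This does not contradict the scaling theorems of Ref. [7], which concern fluctuations around the homogeneous state. By Theorem 2(c), our networks have such a state, and that theory predicts $O(1/N)$ correlations in it. A second balanced attractor coexists with it. The Jordan forms at the homogeneous state therefore do not bound the correlations that an architecture can sustain.

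### B. Robustness and limitations of the results

No relation between nonzero parameters has to be maintained. The model's rotation invariance is kept, and so are the vanishing Fourier coefficients. Some restriction of the latter kind is unavoidable: if $J^{(n)}$ is invertible, Eq. (2) forces $C^{(n)}=0$ in any balanced state.

The results are asymptotic. The number of populations, the neighborhood and $p_0$ depend on the target and on $\epsilon$, and we do not estimate how large $K$ must be. The initial state is already balanced. We make no claim about infinite-time averages at fixed $N$. The attractors are periodic or quasiperiodic, so a decaying target is matched only over the prescribed range of lags.

### C. Relation to previous works

Strong correlations in balanced networks have been obtained from shared or correlated external inputs [3,9], from correlated wiring [10] and from hub neurons [11]. Rosenbaum et al. [3] already found spatial correlations with a nearly vanishing average. Large or slow collective fluctuations also arise when the mean connectivity is degenerate or nearly so [12–14]. Huang et al. [15] obtained internally generated shared variability in simulations of spatial spiking networks with slow inhibition. These works exhibit particular mechanisms and do not characterize the attainable correlation functions.

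The idea that input variance can sustain activity is due to earlier work, in particular Renart et al. [16], who found that it required fine tuning in their networks. Here the necessary degeneracy follows from which Fourier modes are connected, and it survives changes of their strengths. Motion induced by nonreciprocal coupling is a known effect [17]. Lemma 3 below adapts the approximation argument of Leshno et al. [18].

Equation (5) is a spatial form of the mean-field theory of Ref. [4]; see also Ref. [11]. MacLaurin and Vilanova [19] proved convergence to a balanced manifold for an all-to-all model with synaptic noise. Propositions 1 and 2 are tools that supply the version needed here. Reducing dynamics to finitely many products with the random matrix is an idea from spin glass theory [20]. Appendix B follows the Lyapunov proof of Tikhonov's theorem [21].

### D. Directions for future work

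It remains to find how few populations suffice for a given correlation function, and how long the correlated state survives at finite $N$. It would also be of interest to know whether the characterization holds for integrate-and-fire neurons.

## Appendix A: Distribution of the inputs

We prove Proposition 1. Increasing $Q$ if necessary, assume $|h|\le Q$. "Regular" means $Q$-regular, and $c_1$ denotes constants that depend only on $Q$ and the architecture.

Let $Z(S)$ be the vector of recurrent inputs in configuration $S$, that is, of the first terms of the $h_i$. Let $u_i(S)$ be the value of $u$ at neuron $i$, and put $\xi_i(S)=h_i(S)-u_i(S)$. For fixed $S$, the $\xi_i(S)$ are independent. Each is a sum of independent centered terms bounded by $c_1/\sqrt K$. By the Berry–Esseen theorem, its distribution function is within $c_1/\sqrt K$ of the Gaussian one with variance (2), uniformly over regular $S$.

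### 1. A fixed configuration

For any configuration $S$ and vector $Z$, put $\xi_i=Z_i-\sqrt K(\mathcal Jm)_\alpha(\theta_i)$, with $m$ computed from $S$. Call $(S,Z)$ *$(\epsilon,Q')$-bad* if $S$ is regular and, for some $v\in\mathcal V$ with $\|v\|_\infty\le Q'$,

$$\Big|\frac1N\sum_{i\in\alpha}\Theta\big(v_\alpha(\theta_i)+\xi_i\big)e^{-in\theta_i}-[\Phi(v_\alpha/\sigma_\alpha)]^{(n)}\Big|>\epsilon .$$

Fix a regular $S$ and a function $v$, and take $Z=Z(S)$. The difference inside the modulus has mean $o(1)$, and Hoeffding's inequality makes any fixed deviation exponentially unlikely.

To obtain uniformity in $v$, take a finite net of small mesh $\epsilon_1$, independent of $N$. Moving from $v$ to the nearest net point $v'$ changes the sum by at most the fraction of neurons with $|v'_\alpha(\theta_i)+\xi_i|\le\epsilon_1$. The same estimates bound this fraction by $c_1\epsilon_1$, except with exponentially small probability. Thus there is $a>0$ such that, for large $N$ and every $S$,

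$$\Pr\big[(S,Z(S))\text{ is }(\epsilon/2,\,2Q+1)\text{-bad}\big]\le e^{-aN}.\tag{A1}$$

### 2. Configurations chosen adaptively

Fix an integer $l$. Let $S^0$ be deterministic, and let each $S^j$ be a deterministic function of $Z(S^0),\dots,Z(S^{j-1})$. We claim that, uniformly over these functions,

$$\Pr\big[(S^l,Z(S^l))\text{ is }(\epsilon,2Q)\text{-bad}\big]\le e^{-aN/4+o(N)}.\tag{A2}$$

Divide the ring into $N_b=\lceil N^{2/3}\rceil$ equal bins. Let $\Pr'$ be the law of $\Lambda$ when each presynaptic angle in $P_{ij}$ is replaced by the center of its bin. The second moment of either likelihood ratio between the two laws is at most

$$\prod_{i,j}\Big(1+\frac{c_1K}{NN_b^2}\Big)=e^{o(N)}.$$

By the Cauchy–Schwarz inequality, every event $F$ satisfies

$$\Pr(F)\le e^{o(N)}{\Pr}'(F)^{1/2},\qquad{\Pr}'(F)\le e^{o(N)}\Pr(F)^{1/2}.\tag{A3}$$

The *type* of $(S^0,\dots,S^l)$ records how many neurons of each population and bin carry each word in $\{0,1\}^{l+1}$. There are at most $(N+1)^{2^{l+1}DN_b}=e^{o(N)}$ types. Under $\Pr'$, the joint law of the inputs generated by a fixed sequence of configurations depends only on its type.

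A possible record of inputs, $(Z^0,\dots,Z^l)$, determines the configurations $S^0,\dots,S^l$. The adaptive procedure produces this record exactly when these fixed configurations satisfy $Z(S^j)=Z^j$ for all $j$. Its $\Pr'$-probability can therefore be computed with any sequence of the same type.

For each type that occurs in a bad record, choose one representative sequence $(\tilde S^j)$ with $\tilde S^l$ regular. Replacing $S^l$ by $\tilde S^l$ changes $\sigma$ by $O(1/N_b)$. It changes the centering of $\xi$ by an element of $\mathcal V$ of size $O(\sqrt K/N_b)=o(1)$, which can be absorbed in $v$. So if $(S^l,Z^l)$ is $(\epsilon,2Q)$-bad, then $(\tilde S^l,Z^l)$ is $(\epsilon/2,2Q+1)$-bad.

By Eqs. (A1) and (A3), the bad records of one type have total $\Pr'$-probability at most $e^{-aN/2+o(N)}$. Summing over types and using Eq. (A3) again proves Eq. (A2).

### 3. Nearby configurations

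For every $\rho>0$ there is $\delta\in(0,\rho)$ such that the following holds with probability tending to one. For all regular $S,S'$ that differ in at most $\delta N$ neurons, and for $h'\in\{0,h\}$,

$$\#\big\{i:\ \Theta(h_i(S')-h')\ne\Theta\big(u_i(S')+\xi_i(S)-h'\big)\big\}\le\rho N.\tag{A4}$$

To see this, fix $S,S'$. A disagreement at $i$ requires

$$|\xi_i(S')-\xi_i(S)|>\delta^{1/3}\quad\text{or}\quad|u_i(S')+\xi_i(S)-h'|\le\delta^{1/3}.$$

The first difference is centered and has variance at most $c_1\delta$. The Chebyshev and Berry–Esseen inequalities bound the probability of a disagreement by $c_1\delta^{1/3}+o(1)$, independently for different $i$. A union bound over pairs of configurations and sets of neurons bounds the failure probability by

$$2\cdot8^{DN}\big(c_1\delta^{1/3}+o(1)\big)^{\rho N}.$$

This tends to zero for small $\delta$.

### 4. The network trajectory

With probability tending to one, there are at most $k_1=\lceil2LDN\rceil$ updates in $[0,L]$. Choose $\rho<\epsilon$ so small that $\{1,\dots,k_1\}$ has at most $e^{aN/8}$ subsets of size at most $2\rho k_1$. Then choose $\delta$ as in Step 3. Group the updates into blocks of $\lfloor\delta N\rfloor$. The number of blocks is bounded in $N$.

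Define a *delayed rule*. It updates neuron $i$ to $\Theta(u_i(S')+\xi_i(S))$, where $S'$ is the current configuration and $S$ is the one at the start of the block. Among the true updates up to time $t_Q$, call those that disagree with this rule *exceptional*.

Given $\Lambda$ and the past, the next neuron to be updated is uniformly distributed. On the event (A4), each update is therefore exceptional with conditional probability at most $\rho$. With probability tending to one, at most $2\rho k_1$ of the first $k_1$ updates are exceptional.

Now condition on the sequence of updated neurons, which is independent of $\Lambda$. For each set $E\subset\{1,\dots,k_1\}$ of size at most $2\rho k_1$, run the delayed rule and reverse its outcome at the steps in $E$. The configurations at the starts of blocks are chosen adaptively in the sense of Step 2. By Eq. (A2) and a union bound over $E$ and the blocks, none of them is $(\epsilon,2Q)$-bad, with probability tending to one.

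Up to time $\min(L,t_Q)$, the true trajectory is one of these runs. At a time $t<\min(L,t_Q)$, apply Eq. (A4) to $S(t)$ and the configuration at the start of its block. Then use that the latter is not bad, with $v=u(t)-h$. Since $\sigma$ changes by at most $c_1\delta$ within a block, the error in Proposition 1 is at most $\rho+\epsilon+c_1\delta$. As $\epsilon$ is arbitrary, the proposition follows. ∎

## Appendix B: Convergence to the slow dynamics

We prove Proposition 2. Stop the process when $\|m-m_*\|$ or $\|u-u_*\|$ first exceeds a small constant $\epsilon_1$, depending only on $\mathcal K$. Until then it is $Q$-regular for a fixed $Q$. Below, $o(1)$ means convergence to zero in probability, uniformly up to $L$ or this stopping time.

Proposition 1 and Dynkin's formula give

$$dm=[-m+\Pi\Phi(u/\sigma)+o(1)]\,dt+d\mathcal M,\tag{B1}$$

$$du=\sqrt K\,[\mathcal J\Phi(u/\sigma)+I+o(1)]\,dt+\sqrt K\,\mathcal J\,d\mathcal M .$$

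The martingale $\mathcal M$ has jumps of size $O(1/N)$ at a rate of at most $DN$. In particular $\mathcal M=o(1)$.

Divide $[0,L]$ into windows of length $K^{-1/2}$. By the Burkholder–Davis–Gundy inequality, the oscillation of $\sqrt K\mathcal M$ in one window has fourth moment $O(K/N^2)$. The sum over windows is $O(K^{3/2}/N^2)\to0$. Integrating by parts in each window and summing a geometric series, we obtain

$$\zeta(t):=\sqrt K\int_0^te^{-\sqrt K(t-t')}\,d\mathcal M(t')=o(1).$$

The function $y=u-u_*-\mathcal J\zeta$ takes values in $\mathcal U$ and is absolutely continuous. Let $\mathsf A(t)$ be the map (6) along $(m_*,u_*)$. Taylor expansion gives

$$\dot y=\sqrt K\,\big[\mathsf A(t)y+O(\|y\|^2+\|m-m_*\|)+o(1)\big].$$

Let $W(t)$ solve $\mathsf A^\top W+W\mathsf A=-\mathrm{Id}$. It is positive definite, and by compactness $W$, $W^{-1}$ and $\dot W$ are bounded. For small $\epsilon_1$, differentiating $y^\top Wy$ yields

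$$\|y(t)\|\le c_2e^{-c_3\sqrt Kt}\|y(0)\|+c_2\sup_{t'\le t}\|m-m_*\|+o(1),\tag{B2}$$

where $c_2\ge1$ and $c_3>0$ depend only on $\mathcal K$.

Equation (B1) gives

$$\|m-m_*\|(t)\le c_4\int_0^t\big(\|m-m_*\|+\|y\|\big)\,dt'+o(1).$$

The first term of Eq. (B2) has integral $O(K^{-1/2})$, so Gronwall's inequality gives $m-m_*=o(1)$.

Take $r_0=\epsilon_1/(2c_2)$. By Eq. (B2), and because the jumps of $u$ are $O(\sqrt K/N)$, the process is not stopped before $L$, with probability tending to one. Moreover $\int_0^L\|u-u_*\|\,dt=o(1)$. Proposition 1 gives the analogue of Eq. (B1) for every mode $n$, and integrating it proves Eq. (7). ∎

## Appendix C: Proof of Correlation Theorem 1

By Eq. (2), balance implies $Jm^{(0)}+I\to0$. Hence $-I\in J([0,1]^D)$. Robustness makes this true for an open set of $I$. It follows that $J$ is invertible and that $\boldsymbol\mu=-J^{-1}I$ lies in $(0,1)^D$. Therefore $m^{(0)}(t)\to\boldsymbol\mu$ uniformly on bounded intervals, and $C^{(0)}=0$ by Eq. (4).

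Fix $\epsilon>0$, finitely many modes including $n=0$, and finitely many lags $s\le s_0$. Take $L$ so large that, for large $N$, the measured values of $C+\Gamma$ are within $\epsilon$ of their limits with probability at least $1/2$.

Let $X_N(\theta,t)$ be the step function equal to $\Theta(h_i(t))$ on the arc around each neuron $i$. Dynkin's formula gives Eq. (7) with $X_N$ in place of $X_*$, on $[0,L+s_0]$. For each large $N$, select a realization on which the measured values are within $\epsilon$ of their limits. We can do so in such a way that the errors in Eq. (7) and in $m^{(0)}=\boldsymbol\mu$ tend to zero.

Along a subsequence, the $m^{(n)}(0)$ converge, and $X_N$ converges weakly-$*$ in $L^\infty$ to a field $X$ with values in $[0,1]^D$. The $m^{(n)}(t)$ then converge boundedly for every $t$. The case $n=0$ shows that $X^{(0)}=\boldsymbol\mu$ almost everywhere.

Repeat the restriction of $X$ to $[0,L]$ periodically, and shift it by a uniformly random angle and time. This gives an admissible field. Before the shift, its filtered modes $M^{(n)}(t)$ differ from $\lim m^{(n)}(t)$ by at most $2e^{-t}$ on $[0,L]$. By Eq. (4), its correlation function agrees with $C+\Gamma$, at the chosen modes and lags, up to $\epsilon+O((1+s_0)/L)$. ∎

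## Appendix D: Proof of Correlation Theorem 2

The parameters are chosen in this order: the clock speeds, the relay and output weights, $\kappa$, $\lambda$, and finally the neighborhood and $p_0$.

### 1. Two-frequency waves

Rotation by an angle $a$ multiplies every $n$th mode by $e^{ina}$ and commutes with the slow dynamics. A *two-frequency wave* is an invariant torus with coordinates $\psi\in\mathbb T^2$ in which the flow is $\dot\psi=\omega$, with $\omega_1\ne\omega_2$, and rotation acts as $\psi\mapsto\psi+(a,a)$. Modulo rotations it is a periodic orbit. We call it *attracting* if the nontrivial Floquet multipliers of this orbit lie inside the unit circle. Two uncoupled clocks with different speeds form such a wave.

The attracting waves we use persist under $C^1$-small perturbations that commute with rotations, and their parametrization and $\omega$ change continuously. Indeed, $\vartheta=\arg(x_{1,3}\bar x_{1,2})$ is smooth near the torus and is shifted by $a$ under rotation. A neighborhood is therefore a product $S^1\times\{\vartheta=0\}$, on which the dynamics has the form

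$$\dot y=F(y),\qquad\dot\vartheta=\Omega(y).$$

The hyperbolic limit cycle of $F$ persists, and its frequency defines $\omega_2-\omega_1$. The mean of $\Omega$ over the cycle defines $\omega_1$. Subtracting a function on the cycle from $\vartheta$ then gives $\psi_1$. Nearby solutions approach the cycle exponentially, with asymptotic phase, so each converges to a solution on the torus.

On a two-frequency wave, rotation symmetry gives

$$X_\alpha(\theta,t)=Y_\alpha\big(\psi(t)+(\theta,\theta)\big)$$

for a function $Y_\alpha$ on $\mathbb T^2$. Let $\hat Y_\alpha(k)$, $k\in\mathbb Z^2$, be its Fourier coefficients. The spatial mode $n$ collects the terms with $k_1+k_2=n$, and these have distinct frequencies $k\cdot\omega$. When Eq. (7) holds along a solution converging to the wave, Eq. (4) shows that the correlations converge, with

$$(C+\Gamma)_{\alpha\beta}(\Delta,s)=\mathcal R_{\alpha\beta}[Y,\omega]:=\sum_{k\ne0}\frac{\overline{\hat Y_\alpha(k)}\,\hat Y_\beta(k)}{1+(k\cdot\omega)^2}\,e^{i(k_1+k_2)\Delta+ik\cdot\omega s}.\tag{D1}$$

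The function $\Gamma$ is the part of this sum with $k\cdot\omega=0$. Neither depends on the initial phases.

By Parseval's identity, $\mathcal R$ is continuous in $(Y,\omega)\in L^2\times\mathbb R^2$, uniformly in $\Delta$ and in bounded $s$. Also $\Gamma\to0$ uniformly as $(Y,\omega)$ approaches a point with $\omega_1/\omega_2$ irrational, since any finite set of $k\ne0$ is then eventually nonresonant.

### 2. Reduction of the target

*Lemma 2.* There exist speeds $\omega_1,\omega_2\in(0,\omega_*)$ with irrational ratio, an integer $n_0\ge3$ and continuous functions $v_\alpha$ on $\mathbb T^2$ such that:

1. For every $\psi$, the function $\theta\mapsto v_\alpha(\psi+(\theta,\theta))$ is a trigonometric polynomial of degree at most $n_0$, and its image under $\Phi$ has mean $\mu_\alpha$.
2. $|\mathcal R_{\alpha\beta}[\Phi(v),\omega]-C^X_{\alpha\beta}|<\epsilon/2$ for all $\Delta$ and $0\le s\le1/\epsilon$.

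*Proof.* Take independent copies of $X$, with filtered fields $M^j$. The random functions

$$(\Delta,s)\mapsto\frac1\ell\int_0^\ell dt\int\frac{d\theta}{2\pi}\,M^j_\alpha(\theta,t)\,M^j_\beta(\theta+\Delta,t+s)$$

are bounded and continuous, with mean $C^X_{\alpha\beta}+\mu_\alpha\mu_\beta$. By the strong law of large numbers in a separable Banach space, their average over $j$ converges uniformly on $S^1\times[0,1/\epsilon]$.

Fix a realization of finitely many copies whose average is close to this limit. Concatenate their restrictions to $[0,\ell]$ and repeat periodically. At time $t$ after a junction, this changes the filtered field by at most $e^{-t}$. It therefore changes the average by $O((1+s)/\ell)$.

For large $\ell$ we obtain a deterministic periodic field $\tilde X$, with spatial means $\mu_\alpha$, whose space-time covariance after filtering is as close to $C^X$ as we wish. Let $\ell'>2\pi/\omega_*$ be a multiple of its period. That covariance equals $\mathcal R[Y,\omega]$ for

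$$Y(\psi)=\tilde X\big(\psi_1,\ \ell'(\psi_2-\psi_1)/2\pi\big),\qquad\omega=(0,2\pi/\ell').$$

Move $\omega$ slightly, so that both speeds lie in $(0,\omega_*)$ and have irrational ratio. Mollify $Y_\alpha$ and mix it with a small multiple of the constant $\mu_\alpha$. It becomes continuous, with values in $(0,1)$, and keeps its mean $\mu_\alpha$ along every diagonal circle. Approximate $\Phi^{-1}(Y_\alpha)$ uniformly by a trigonometric polynomial. Finally, add the continuous function of $\psi_2-\psi_1$ that restores these means. By monotonicity of $\Phi$, this correction is no larger than the approximation error. Continuity of $\mathcal R$ completes the proof. ∎

By Step 1, there is now an $\epsilon'\in(0,\epsilon)$ such that the bounds in Theorem 2(b) hold for every wave $(Y,\omega')$ with

$$\|Y-\Phi(v)\|_\infty<\epsilon',\qquad|\omega'-\omega|<\epsilon'.\tag{D2}$$

### 3. The output populations

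Take $k_0=6$ modules, forming two clocks with speeds $\omega_1$ and $\omega_2$. For now let $\kappa=0$. Within each clock, two of the $z_k$ have a nonreal ratio. Suitable real weights $w_{jk}$ therefore give an additional relay any input of the form

$$\sum_kw_{jk}z_k=\zeta_1e^{i\psi_1}+\zeta_2e^{i\psi_2},\qquad\zeta\in\mathbb C^2 .$$

*Lemma 3.* For $n\ge1$, the real span of the functions $\psi\mapsto H_n(\zeta_1e^{i\psi_1}+\zeta_2e^{i\psi_2})$ is uniformly dense in the space of continuous $F$ with $F(\psi+(a,a))=e^{ina}F(\psi)$.

*Proof.* Multiplying $\zeta$ by $e^{i\pi/2n}$ multiplies the function by $i$, so the span is a complex space. It is also invariant under translations of $\mathbb T^2$. Its closure thus contains every character that occurs in one of its members. By Fejér's theorem, it suffices to show that every character with $k_1+k_2=n$ occurs.

Near zero, $H_n(z)=\sum_{l\ge0}b_lz^{n+l}\bar z^l$. Infinitely many $b_l$ are nonzero. Otherwise the real analytic function $H_n$ would be a bounded polynomial vanishing at zero, contrary to Eq. (12).

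For small real $\zeta_1=\zeta_2=t$, the coefficient of $e^{ik\cdot\psi}$ is

$$\sum_{l\ge0}b_l\binom{n+2l}{k_1+l}t^{n+2l}.$$

The binomial coefficient is positive for all large $l$, so this series is not identically zero. ∎

We can therefore choose finitely many relays and real numbers $a^{(n)}_{\alpha j}$, $1\le n\le n_0$, with the following property. Uniformly on the torus, $\sum_ja^{(n)}_{\alpha j}X^{(n)}_{R_j}$ is as close as we wish to the $n$th mode of $\theta\mapsto\Phi(v_\alpha(\psi+(\theta,\theta)))$.

For each $\alpha\le d$, add an inhibitory population $A'_\alpha$ and an excitatory output $B'_\alpha$, connected as follows.

| Projection | $J$ | $f^{(n)}$ for $1\le n\le n_0$ |
|---|---|---|
| $A'_\alpha\to A'_\alpha$ and $A'_\alpha\to B'_\alpha$ | $-1$ | $\nu$ |
| $B'_\alpha\to A'_\alpha$ | $+1$ | $\nu$ |
| $R_j\to A'_\alpha$ | $-1$ | $\nu a^{(n)}_{\alpha j}$ |

Here $\nu>0$ is small enough to make the profiles positive. The matrix $J$ remains invertible. Choose $I$ so that $B'_\alpha$ has mean rate $\mu_\alpha$ and every other population has mean rate $\mu$.

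The new balance equations, for both $m$ and $X$, are

$$m^{(n)}_{A'_\alpha}=0,\qquad m^{(n)}_{B'_\alpha}=\sum_ja^{(n)}_{\alpha j}m^{(n)}_{R_j},\qquad1\le n\le n_0 .$$

In $\mathcal U$, the inputs to $A'_\alpha$ and $B'_\alpha$ are arbitrary polynomials of degree at most $n_0$. Moreover $\sigma^2_{B'_\alpha}=\mu$. By Lemma 1 and compactness of the torus, if the approximation above is good enough, then $u_{B'_\alpha}$ exists and $u_{B'_\alpha}/\sqrt\mu$ is uniformly close to $v_\alpha(\psi+(\theta,\theta))$. This gives Eq. (D2). Lemma 1 also determines $u_{A'_\alpha}$.

Now fix $\kappa>0$ so small that the wave of Eq. (13) persists and Eq. (D2) still holds. On the subspace (3), every remaining coordinate of $m$ obeys an equation $\dot y=-y+F$. For populations other than $A'_\alpha$, the term $F$ depends only on $x$. For $A'_\alpha$, it depends only on the activities of $B'_\alpha$ and the relays, through $\sigma_{A'_\alpha}$.

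This system is triangular. Taking its unique bounded solution lifts the wave to an attracting two-frequency wave on the subspace (3). On it, all activities are projections of smooth functions with values in $(0,1)$, so $\sigma>0$.

There is also a homogeneous equilibrium, with $x=0$. By rotation symmetry, $z$ has no term linear in $x$. The linearization there is triangular, with all eigenvalues equal to $-1$. Neither this equilibrium nor the wave depends on $\lambda$.

### 4. Stability of the balance

We show that, for small $\lambda$, the map (6) is Hurwitz on the wave and at the homogeneous equilibrium. At these points $g$ ranges over a compact set of positive functions that does not depend on $\lambda$.

As coordinates on $\mathcal U$, use first all the unconstrained modes and then $z$ from Eq. (9). The $z_k$ component of $\mathcal J(gv)$ is

$$-\lambda^2\mu^{-1/2}(gv)^{(1)}_{A_k}.\tag{D3}$$

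The map therefore has the block form

$$\begin{pmatrix}\mathsf A_{11}+O(\lambda)&\mathsf A_{12}+O(\lambda)\\ \lambda^2\mathsf A_{21}&\lambda^2\mathsf A_{22}\end{pmatrix}.$$

Such a matrix is Hurwitz for small $\lambda$, uniformly over a compact family, if both $\mathsf A_{11}$ and $\mathsf A_{22}-\mathsf A_{21}\mathsf A_{11}^{-1}\mathsf A_{12}$ are Hurwitz [21, Chap. 2]. We check these two conditions. Write $(\cdot,\cdot)$ for the scalar product in $L^2(d\theta/2\pi)$.

**The block $\mathsf A_{11}$.** It is block triangular, because at $\lambda=0$ no other population projects to a relay. Each relay contributes the eigenvalue $-g^{(0)}_{R_j}<0$. Each pair $(A,B)$, in a module or at the output, contributes the system

$$\dot v_A=\mathsf F(-\mathsf G_Av_A+\mathsf G_Bv_B),\qquad\dot v_B=-\mathsf F\mathsf G_Av_A$$

on $V\times V$. Here $V$ is spanned by modes $0,2,3$ in a module and by modes $0,\dots,n_0$ at the output. The operator $\mathsf F$ is convolution with $f_{AB}$, and $\mathsf G_A=\Pi_Vg_A\Pi_V$, with $\mathsf G_B$ defined likewise. All three are symmetric and positive definite on $V$. We have

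$$\frac d{dt}\big[(v_A,\mathsf G_Av_A)+(v_B,\mathsf G_Bv_B)\big]=-2(\mathsf G_Av_A,\mathsf F\mathsf G_Av_A).$$

If $v_A$ vanishes identically, so does $v_B$. By LaSalle's principle, the block is Hurwitz.

**The Schur complement.** It describes the motion of $z$ when the other coordinates are at equilibrium. Write $v_{A_k}=v'+y$, where $v'\in V$ and $y=2\gamma\sqrt\mu\,\mathrm{Re}(z_ke^{i\theta})$. The equilibrium equation for $B_k$ states that $g_{A_k}v_{A_k}$ is orthogonal to $V$. Hence, for $z_k\ne0$,

$$2\gamma\sqrt\mu\;\mathrm{Re}\big[\bar z_k\,(gv)^{(1)}_{A_k}\big]=(y,g_{A_k}v_{A_k})=(v_{A_k},g_{A_k}v_{A_k})>0 .$$

By Eq. (D3), $\sum_k|z_k|^2$ is a strict Lyapunov function. The Schur complement is therefore Hurwitz.

Fix $\lambda>0$ small enough for stability and for positivity of all the profiles. The slow dynamics is now defined on neighborhoods, in $\mathcal V$, of the wave and of the homogeneous equilibrium. Since $\mathcal Jm+I$ decays as $e^{-t}$, both are attracting in $\mathcal V$.

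### 5. Perturbations and conclusion

Small perturbations do not change the rank of any $J^{(n)}$:

- For $n=0$, the matrix is invertible.
- For $n\ge2$, its nonzero rows are linearly independent, and its zero rows stay zero.
- For $n=1$, every entry that can be nonzero lies in one of the six columns $A_k$ or one of the $2d$ rows $A'_\alpha,B'_\alpha$. The rank is thus at most $6+2d$. It equals $6+2d$ before the perturbation, and so it cannot drop nearby.

Consequently $\mathcal U$ varies smoothly with the parameters, and we identify it with the unperturbed space by orthogonal projection. The expression $\mathcal J\Phi(u/\sigma)+I$ takes values in $\mathcal U$. It is smooth in $m$, $u$, the parameters and $p$, and by Step 4 its derivative in $u$ is invertible.

By the implicit function theorem, the slow vector field changes little in $C^1$ for all architectures in a small neighborhood and all $p\le p_0$. Stability in the sense of Eq. (6) is an open condition, so it is retained. By Step 1, the attracting wave persists and still satisfies Eq. (D2).

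Fix such an architecture and such a $p$. Let $\mathcal K$ be the graph of $U$ over a small compact neighborhood of the wave, and take $r_0$ from Proposition 2. Consider the macrostates with $m$ sufficiently close to the wave and $\|u-U(m)\|_\infty<r_0$. They form a nonempty open set. The slow solution starting at any such $m$ stays in $\mathcal K$ and converges to a solution on the wave. Proposition 2 then gives (a), and Eqs. (7), (D1) and (D2) give (b).

The homogeneous equilibrium also persists and remains stable. By local uniqueness it stays invariant under rotations, so its gains $g_\alpha$ are constants. Stability means that $J^{(n)}\mathrm{diag}(g)$ is Hurwitz on its own range. A matrix that is invertible on its range has no nontrivial Jordan block at zero, and all its nonzero eigenvalues belong to that restriction. The interaction matrix $\mathrm{diag}(g)J^{(n)}$ is similar to it. This proves (c). ∎
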